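# Pareto Optimal Partitions in Additively Separable Hedonic Games: Classification and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of computing and verifying Pareto optimal partitions in additively separable hedonic games for every fixed set of rational values. If the set contains a positive value, a negative value, and zero, then computing a Pareto optimal partition is NP-hard, and so is a very weak approximation. More precisely, there is a constant $\delta>0$, depending on the values, such that unless P = NP, every polynomial-time algorithm sometimes returns a partition in which all but $n^{1-\delta}$ of the $n$ players can be made strictly better off at once without harming anybody. For all other sets of values, a Pareto optimal partition can be found in polynomial time. The same is true whenever no player likes someone who is indifferent to him. Verifying Pareto optimality is coNP-complete for any two values of opposite sign, even when preferences are symmetric.

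## 1 Introduction

When a society is divided into groups, a modest demand is that no other division should be better for somebody and worse for nobody. This demand, Pareto optimality, requires no comparison of utilities between individuals. Unlike most notions of stability, it can always be met. Whether it can be met efficiently depends on the preferences involved.

*Hedonic games*, which go back to Drèze and Greenberg (1980), Banerjee et al. (2001), and Bogomolnaia and Jackson (2002), model group formation among players who care only about the members of their own coalition. In *additively separable hedonic games (ASHGs)*, a player's utility is the sum of the values he assigns to these members. Games with few distinct values, such as those based on friends and enemies (Dimitrov et al., 2006), have received particular attention.

Aziz, Brandt, and Seedig (2010) showed that serial dictatorship finds a Pareto optimal partition of an ASHG in which no value is zero, and asked about the general case. They also proved that verifying Pareto optimality is coNP-complete for symmetric and strict preferences. Their reduction uses five values, one of which depends on the instance. Verification remains hard for the grand coalition (Aziz, Brandt, and Seedig, 2013). Bullinger (2020) extended the algorithmic result to games in which indifference is mutual, which include symmetric games. He also showed that combining Pareto optimality with individual rationality is NP-hard for symmetric games.

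Aziz, Brandt, and Harrenstein (2013) derived the hardness of finding Pareto optimal partitions in several classes of hedonic games from the hardness of finding *perfect* partitions, which give every player a most preferred coalition. In ASHGs, however, the existence of a perfect partition is easy to decide. Hardness of approximation is known for utilitarian welfare (Bullinger et al., 2025) and Nash welfare (Pagano and Schlenga, 2026). These results do not carry over to Pareto optimality, because a Pareto optimal partition may have very low welfare.

**Contribution.** We classify both problems according to the fixed set $W\subseteq\mathbb Q$ from which the values are drawn.

| Set of values $W$ | Computing | Verifying |
|---|---|---|
| no two values of opposite sign | polynomial time | polynomial time |
| both signs, $0\notin W$ | polynomial time (Aziz et al., 2010) | coNP-complete |
| both signs, $0\in W$ | NP-hard, even approximately | coNP-complete |

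In Section 3, we show that any two values of opposite sign make verification coNP-complete, even for symmetric preferences.

In Section 4, we observe that a Pareto optimal partition can be computed in polynomial time unless some player likes a player who is indifferent to him.

Section 5 contains the main result. We measure how close a partition is to being Pareto optimal by the number of players that every Pareto improvement must leave at their old utility. Pareto optimality asks for $n$ such players, and about $\log n/\log\log n$ can be guaranteed in polynomial time. We prove that for any three values $-a<0<b$ there is a $\delta>0$ for which guaranteeing $n^{1-\delta}$ is NP-hard. This applies in particular to the values $-1$, $0$, and $1$. It holds even if the digraph of nonzero values is acyclic or, alternatively, if all dislike is mutual.

## 2 Preliminaries

This section fixes our notation and states the two published theorems used in Section 5.

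### 2.1 Hedonic games

An ASHG consists of a set $N$ of $n$ players and a rational value $v_i(j)$ for every ordered pair of distinct players. For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition containing $i$. The utility of $i$ is
$$u_\pi(i)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j).$$
Player $i$ *likes*, *dislikes*, or *is indifferent to* $j$ if $v_i(j)$ is positive, negative, or zero, respectively. Preferences are *symmetric* if $v_i(j)=v_j(i)$ for all $i\ne j$, and *strict* if no value is zero.

### 2.2 Optimal partitions

A partition $\pi'$ *weakly improves* $\pi$ if $u_{\pi'}(i)\ge u_\pi(i)$ for all $i\in N$. A partition is *Pareto optimal* if every weak improvement leaves all utilities unchanged.

More generally, for $1\le r\le n$, we call a partition *$r$-Pareto optimal* if every weak improvement leaves the utilities of at least $r$ players unchanged. The case $r=n$ is Pareto optimality. The case $r=1$ is weak Pareto optimality, which only rules out that everybody gains.

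We study two problems.

- SEARCH: Given an ASHG, find a Pareto optimal partition.
- OPTIMALITY: Given an ASHG and a partition, decide whether the partition is Pareto optimal.

NP-hardness of search problems refers to polynomial-time Turing reductions.

### 2.3 Two known results

**Fact 1** (Erdős, 1963). *For every $m$, there is a finite tournament in which, for every set of at most $m$ vertices, some vertex beats all vertices of the set.*

**Fact 2** (Zuckerman, 2007). *For every $\eta>0$, it is NP-hard to approximate the chromatic number of $\nu$-vertex graphs within a factor of $\nu^{1-\eta}$.*

## 3 Complexity of verifying Pareto optimality

If no value is negative, the grand coalition gives every player his largest possible utility. If no value is positive, the partition into singletons does so. In both cases, a partition is Pareto optimal exactly if it attains these utilities, so SEARCH and OPTIMALITY are easy. In every other case, OPTIMALITY is hard.

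**Theorem 1.** *For all fixed rationals $a,b>0$, OPTIMALITY is coNP-complete for symmetric ASHGs with values in $\{-a,b\}$.*

*Proof.* A weak improvement in which somebody gains certifies a negative answer, so the problem is in coNP. We reduce CLIQUE to the complement of the problem. Let $G=(V,E)$ be a graph and let $c$ with $2\le c\le|V|$ be the required clique size.

The game has $\tau=|V|+c$ *tokens*, namely the vertices of $G$ and a set $D$ of $c$ dummies. Let $K=\lceil b/a\rceil$ and $L=(K+1)\tau+1$. The remaining players form disjoint *teams*: a team $A_0$ of size $L$, and a team $A_z$ of size $L+c-1$ for each $z\in V$. Two players value each other at $b$ if

- they belong to the same team,
- one is a token and the other belongs to a team, or
- they are adjacent vertices of $G$.

All other values are $-a$. The partition to be verified is
$$\pi=\{A_0\cup D\}\cup\{A_z\cup\{z\}\mid z\in V\}.$$
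Let $d_0=c$ and $d_z=1$ for $z\in V$. These numbers sum to $\tau$. In $\pi$, a member of $A_j$ has utility $(|A_j|-1+d_j)b$, a vertex has utility $(L+c-1)b$, and a dummy has utility $Lb-(c-1)a$.

Suppose that $G$ has a clique of size $c$, and let its vertices trade places with the dummies. The dummies gain and all other utilities stay the same. Hence $\pi$ is not Pareto optimal.

Conversely, let $\pi'$ be a weak improvement in which somebody gains. Consider a coalition of $\pi'$ with $n_j\ge1$ members of $A_j$, $o$ members of other teams, and $\theta$ tokens. Since the members of $A_j$ do not lose,
$$\theta\ \ge\ d_j+(|A_j|-n_j)+oa/b.\tag{1}$$
As $\theta\le\tau$, we obtain $n_j\ge L-\tau>K\tau$ and $o\le K\tau$. The first bound applies to every team that meets the coalition, so no coalition meets two teams. By (1), every coalition meeting $A_j$ contains at least $d_j\geq 1$ tokens. There are only $\sum_jd_j$ tokens. Therefore each team $A_j$ stays together and is joined by exactly $d_j$ tokens.

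If $A_0$ were joined by $D$, all utilities would be as in $\pi$. Hence $A_0$ is joined by some vertex. This vertex attains utility $(L+c-1)b$ only if the other $c-1$ tokens in its coalition are its neighbors in $G$. These tokens are then vertices too, and the same argument applies to each of them. They form, with the first vertex, a clique of size $c$. ∎

## 4 Complexity of computing Pareto optimal partitions

We next identify the kind of indifference that makes SEARCH difficult. The algorithm below is a serial dictatorship in the manner of Aziz et al. (2010) and Bullinger (2020). Our observation is that indifference need not be mutual: it may also be answered by dislike.

**Theorem 2.** *SEARCH can be solved in polynomial time for ASHGs in which $v_i(j)>0$ implies $v_j(i)\ne0$.*

*Proof.* Choose a player $i$ and set $C=\{i\}$ and $F=\emptyset$. While $C$ has an unprocessed member $j$, process $j$ as follows. Among the players outside $C\cup F$, add those whom $j$ likes to $C$ and those whom $j$ dislikes to $F$. When all members have been processed, make $C$ a coalition and recurse on $N\setminus C$. Let $\pi$ be the resulting partition. We prove by induction on $n$ that $\pi$ is Pareto optimal.

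Let $\pi'$ weakly improve $\pi$, and let $D=\pi'(i)$. We claim that, throughout the construction of the first coalition, $D$ contains $C$ and avoids $F$. Suppose that this holds before $j$ is processed. Then $\pi'(j)=D$. Among the coalitions that contain the current $C$ and avoid the current $F$, the best ones for $j$ are exactly those that contain the updated $C$ and avoid the updated $F$. One of them is $\pi(j)$. Since $j$ does not lose, $D$ is one of them too. This proves the claim, and it shows that no member of the final set $C$ gains.

A player in $D\setminus C$ lies outside $C\cup F$, so all members of $C$ are indifferent to him. By assumption, he likes none of them. Splitting $D$ into $C$ and $D\setminus C$ thus gives a weak improvement $\pi''$ of $\pi'$. By the induction hypothesis for $N\setminus C$, all utilities in $\pi''$ equal those in $\pi$. The same then holds for $\pi'$. ∎

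## 5 Complexity of approximate Pareto optimality

For unrestricted preferences, a small degree of Pareto optimality is easy to achieve.

**Proposition 3.** *For every ASHG with $n\ge4$ players, a $\lfloor\log_2 n/\log_2\log_2 n\rfloor$-Pareto optimal partition can be computed in polynomial time.*

*Proof.* Call this number $r$ and fix a set $R$ of $r$ players. A partition maximizing $\sum_{i\in R}u_\pi(i)$ is $r$-Pareto optimal, since no weak improvement can benefit a member of $R$. To find one, try each of the at most $r^r\le n$ partitions of $R$. Assign each remaining player to a block whose members have the largest total value for him, or leave him alone if all these totals are negative. ∎

Our main theorem shows that no constant fraction of the players can be guaranteed, unless P = NP.

**Theorem 4.** *For all fixed rationals $a,b>0$, there is a $\delta>0$ such that computing an $n^{1-\delta}$-Pareto optimal partition is NP-hard for ASHGs with values in $\{-a,0,b\}$. This remains true under either one of the following restrictions:*

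1. *the digraph $\{(i,j)\mid v_i(j)\ne0\}$ is acyclic;*
2. *$v_i(j)<0$ if and only if $v_j(i)<0$.*

The difficulty is that every player receives a most preferred coalition in some Pareto optimal partition. We therefore cannot confront any particular player with a hard problem. Instead, we use many copies of a graph and show that, in any partition, almost all copies face a coloring problem.

The vertices of each copy like a set of $k$ special players, which we call a *line* of *points*. If the points of a line lie in different coalitions, these coalitions serve as colors for the copy. We arrange the dislikes so that every set of points can be split into simple clusters without harming anyone, and so that almost every line can use many of these clusters.

Throughout this section, let
$$K=\lceil b/a\rceil,\qquad m=K^4(K+1),\qquad g=4m+6,\qquad \delta=\frac1{12g+24}.$$
Fix a tournament $\Lambda$ as in Fact 1 for this $m$. We call its vertices *labels* and let $h$ be their number. Hidden constants and degrees of polynomials depend only on $a$ and $b$.

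### 5.1 Points and lines

Let $X$ be a set of points and $\mathcal L$ a family of subsets of $X$, called lines. The *incidence graph* $\Gamma$ is the bipartite graph on $X\cup\mathcal L$ that joins each line to its points.

The next lemma combines two standard techniques. One is the greedy construction of graphs of large girth (cf. Erdős and Sachs, 1963). The other is the trace method (Füredi and Komlós, 1981), derandomized in the spirit of Bilu and Linial (2006).

**Lemma 5.** *Given $k\ge2$, one can construct in time polynomial in $k$ a set $X$ of $M$ points, a family $\mathcal L$ of lines of size $k$, and a label $\ell(t,x)$ for every line $t$ and point $x\in t$, such that:*

*(a) $\Gamma$ has no cycle of length at most $g$;*

*(b) $M\le k^{4g+2}$ and $kM\le|\mathcal L|\le2kM$;*

*(c) for every map $\mu:X\to\Lambda$, all but $O(|\mathcal L|/\sqrt k)$ lines $t$ have at least $k/(2h)$ points $x$ with $\ell(t,x)=\mu(x)$.*

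*Proof.* Let $d=2k^2$ and $M=2k(dk)^g\le k^{4g+2}$. Start with $M$ points and no lines. As long as at least $M/2$ points lie on fewer than $d$ lines, choose $k$ such points at pairwise distance greater than $g$ in $\Gamma$ and make them a line. They can be chosen greedily, since at most $(dk)^g$ points are within distance $g$ of a given point.

No cycle of length at most $g$ is created, and all degrees in $\Gamma$ remain at most $d$. At the end, more than $M/2$ points have degree $d$. Hence $dM/2\le k|\mathcal L|\le dM$, which gives (a) and (b).

For a labeling $\ell$ and a label $\lambda$, define the $\mathcal L\times X$ matrix $Q_\lambda$ by
$$Q_\lambda(t,x)=\begin{cases}\mathbf 1[\ell(t,x)=\lambda]-1/h&\text{if }x\in t,\\0&\text{otherwise.}\end{cases}$$
Let $p=8g+4$ and $\Phi=\sum_\lambda\operatorname{tr}\big((Q_\lambda^{\mathsf T}Q_\lambda)^p\big)$. Each trace is a sum over the closed walks of length $2p$ in $\Gamma$ that start at a point. A walk contributes the product of the entries along it.

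Suppose that the labels are independent and uniformly random. A walk that traverses some edge exactly once contributes $0$ in expectation. Any other walk contributes at most $1$, uses at most $p$ distinct edges, and visits at most $p+1$ vertices. We can specify such a walk by

- its starting point;
- for each step, either the index of a previously visited vertex or the symbol "new";
- for each of the at most $p$ new vertices, one of at most $d$ neighbors of the current vertex.

Thus $\mathbb E[\Phi]\le hM(p+2)^{2p}d^p$.

The function $\Phi$ is a sum of at most $hMd^{2p}$ terms, each depending on at most $2p$ labels. Its conditional expectations can therefore be computed in polynomial time. Fix the labels one at a time without increasing the conditional expectation. Since $M^{1/p}\le\sqrt k$, the resulting labeling satisfies the spectral norm bound
$$\|Q_\lambda\|^2\le\Phi^{1/p}=O(d\sqrt k)\qquad\text{for all }\lambda.$$

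Now let $\mu:X\to\Lambda$, and let $c_t$ be the number of points $x\in t$ with $\ell(t,x)=\mu(x)$. The vector $(c_t-k/h)_{t\in\mathcal L}$ equals $\sum_\lambda Q_\lambda\mathbf 1_{\mu^{-1}(\lambda)}$. Hence
$$\sum_t(c_t-k/h)^2=O(d\sqrt k\,M).$$
A line with $c_t<k/(2h)$ contributes more than $k^2/(4h^2)$ to this sum. So there are $O(\sqrt k\,M)=O(|\mathcal L|/\sqrt k)$ such lines. ∎

By (a), the vertices of $\Gamma$ within distance $2m+3$ of a line $t$ induce a tree. We denote it by $B_t$ and root it at $t$.

Let $s\ne t$ be a line of depth at most $2m$ in $B_t$, and let $t,x,\dots,y,s$ be the path to it, where possibly $x=y$. We say that $t$ *accepts* $s$ if $\ell(t,x)$ beats $\ell(s,y)$ in $\Lambda$. The line $t$ *rejects* all other lines $s\ne t$, including those at distance greater than $2m$. Since $\Lambda$ is a tournament,
$$\text{of any two distinct lines, at least one rejects the other.}\tag{2}$$

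A point is an *enemy* of $t$ unless it is a child in $B_t$ of $t$ or of a line accepted by $t$. Let $E_t$ be the set of enemies of $t$. For $S\subseteq X$, let
$$w_t(S)=b\,|S\cap t|-a\,|S\cap E_t|.$$

**Lemma 6.** *Suppose that $t$ rejects $s$ and that some point $x\in s$ is not an enemy of $t$. Then $s$ is a child of $x$ in $B_t$, and all other points of $s$ are children of $s$ and enemies of $t$.*

*Proof.* The point $x$ has depth at most $2m+1$, so $s$ and all its points belong to $B_t$. The parent of $x$ is $t$ or an accepted line, and hence is not $s$. Thus $s$ is a child of $x$. The other points of $s$ have the rejected line $s$ as their parent. ∎

### 5.2 Splitting sets of points

A *cluster* is a nonempty set of points that is the point set of a subtree of $\Gamma$ with at most $m$ lines. In particular, a single point is a cluster.

**Lemma 7.** *Every nonempty set $S\subseteq X$ can be partitioned into clusters such that, for every line $t$ with $w_t(S)>0$, one of these clusters $Y$ satisfies $w_t(Y)\ge w_t(S)$.*

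*Proof.* Call a line $t$ *active* if $|S\cap t|\ge2$ and $w_t(S)>0$. An active line is *short* if $|S\cap t|\le K$ and *long* otherwise.

We first show that there are at most $K^4$ short lines. Let $t$ be short and let $e=|S\cap E_t|$. From $w_t(S)>0$ we get $e\le K^2-1$. Consider an active line $s$ rejected by $t$. Either $s$ contains two points of $S\cap E_t$ or, by Lemma 6, it is the parent in $B_t$ of a point of $S\cap E_t$. Two points lie on at most one line. So $t$ rejects at most
$$\binom e2+e\le\frac{K^4-K^2}2$$
active lines. If there are $m_0\ge1$ short lines, then by (2) one of them rejects at least $(m_0-1)/2$ of the others. Hence $m_0\le K^4$.

Next we define the clusters. Take the subgraph of $\Gamma$ induced by $S$ and the active lines. Delete the edge $tx$ whenever $t$ is long and rejects some other long line containing $x$. Call the resulting graph $\Gamma_S$. By (2), each point is adjacent in $\Gamma_S$ to at most one long line.

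A component of $\Gamma_S$ without short lines therefore has at most one line. In any other component, every long line is adjacent to a point of a short line, so there are at most $K^4\cdot K$ long lines. Thus every component has at most $m$ lines, and it is a tree by Lemma 5(a). The nonempty point sets of the components partition $S$ into clusters.

Finally, let $w_t(S)>0$. If $t$ is not long, then $S\cap t$ lies in a single cluster $Y$, and $w_t(Y)\ge w_t(S)$.

Suppose that $t$ is long. Let $T$ be its component and $Y$ the point set of $T$. Having at most $m$ lines, $T$ is a subtree of $B_t$ that contains the root. Consider a point $x\in(S\cap t)\setminus Y$. The edge $tx$ was deleted, so $t$ rejects some long line $s$ through $x$. By Lemma 6, the at least $K$ other points of $s\cap S$ are enemies of $t$ and grandchildren of $x$ in $B_t$. As $T$ does not contain $x$, it contains none of them. Distinct points $x$ have disjoint sets of grandchildren. Therefore
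$$w_t(Y)-w_t(S)\ \ge\ (Ka-b)\,|(S\cap t)\setminus Y|\ \ge\ 0.$$
In particular, $Y$ is nonempty and is one of the clusters. ∎

**Lemma 8.** *Let $Y$ be a cluster with tree $T$, and let $x\in Y$. There is a label $\mu(x)$ such that every line $t\ni x$ that is not a vertex of $T$ satisfies:*

*(a) $Y\cap t=\{x\}$;*

*(b) if $\ell(t,x)=\mu(x)$, then $Y\cap E_t=\emptyset$.*

*Proof.* Root $T$ at $x$, and let $y_s$ be the parent of each line $s$ of $T$. By the choice of $\Lambda$, some label $\mu(x)$ beats each of the at most $m$ labels $\ell(s,y_s)$.

Adding $t$ and the edge $tx$ to $T$ gives a subtree of $B_t$ in which all lines have depth at most $2m$. Every point of $Y\setminus\{x\}$ has depth at least $3$, which proves (a). If $\ell(t,x)=\mu(x)$, then $t$ accepts every line of $T$. Every point of $Y\setminus\{x\}$ is a child of such a line, which proves (b). ∎

### 5.3 The reduction

*Proof of Theorem 4.* Let $G$ be a graph with vertex set $\{1,\dots,\nu\}$. Let $q=\lceil\nu^{1/4}\rceil$ and apply Lemma 5 with $k=2hq$. The players are the points of $X$ and the pairs $(t,z)$, where $t$ is a line and $z$ is a vertex of $G$. We call the pairs $(t,z)$ the *players of $t$*.

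Set $a'=0$ for the first restriction and $a'=a$ for the second. The values are as follows.

- If $x\in t$, then $(t,z)$ values $x$ at $b$.
- If $x\in E_t$, then $(t,z)$ values $x$ at $-a$, and $x$ values $(t,z)$ at $-a'$.
- If $z<z'$ are adjacent in $G$, then $(t,z)$ values $(t,z')$ at $-a$, and $(t,z')$ values $(t,z)$ at $-a'$.
- All other values are $0$.

The game can be constructed in polynomial time and satisfies the chosen restriction. The utility of $(t,z)$ in a coalition $C$ is $w_t(C\cap X)$ plus a nonpositive term that depends only on the players of $t$ in $C$. The number of players is
$$n=M+|\mathcal L|\nu\le3kM\nu\le k^{4g+8},$$
and hence
$$n^{1-\delta}\ge n/k^{1/3}.\tag{3}$$

For a line $t$ and a coalition $C$, let $I(t,C)$ be the set of vertices $z$ such that $(t,z)\in C$ and no neighbor $z'>z$ has $(t,z')\in C$. This set is independent in $G$.

**Claim.** *If $\nu$ is sufficiently large, $G$ is $q$-colorable, and $\pi$ is $n^{1-\delta}$-Pareto optimal, then $|I(t,C)|>\nu^{1/4}$ for some line $t$ and some $C\in\pi$.*

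Suppose that all these sets have size at most $\nu^{1/4}$. We construct a weak improvement $\pi'$ of $\pi$ in which fewer than $n^{1-\delta}$ players fail to gain.

Apply Lemma 7 to each nonempty set $C\cap X$ with $C\in\pi$. This partitions $X$ into at most $M$ clusters. Fix a tree for each cluster, and define $\mu:X\to\Lambda$ by Lemma 8. Call a line $t$ *regular* if it belongs to none of these trees and has at least $q=k/(2h)$ points $x$ with $\ell(t,x)=\mu(x)$. The trees contain at most $mM\le m|\mathcal L|/k$ lines in total. By Lemma 5(c), only $O(|\mathcal L|/\sqrt k)$ lines are irregular.

In $\pi'$, each cluster starts a separate coalition. The other players are placed as follows.

- Let $t$ be regular. By Lemma 8, there are $q$ distinct clusters that each contain exactly one point of $t$ and no enemy of $t$. Distribute the players of $t$ among them according to a proper $q$-coloring of $G$.
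- Let $t$ be irregular and let $C\in\pi$. If $w_t(C\cap X)>0$, all players of $t$ in $C$ join one cluster $Y\subseteq C$ with $w_t(Y)\ge w_t(C\cap X)$. Otherwise they become singletons.

We compare the two partitions for each kind of player.

*Players of irregular lines.* Such a player either had utility at most $0$ and is now alone, or he is with the same players of his line as before and with a set of points that is at least as good. He does not lose.

*Points.* A point $x$ likes nobody, and it can dislike only players of lines $t$ with $x\in E_t$. If such a player belongs to $\pi'(x)$, then his line is irregular, so he already belonged to $\pi(x)$. Thus $x$ does not lose.

*Players of regular lines.* If $t$ is regular, every player $(t,z)$ has utility exactly $b$ in $\pi'$. By Lemma 8(a), every cluster $Y$ of our partition has $w_t(Y)\le b$. By Lemma 7, it follows that $w_t(C\cap X)\le b$ for all $C\in\pi$. Hence $(t,z)$ does not lose. Moreover, he gains unless his coalition $C\in\pi$ contains a point of $t$ and $z\in I(t,C)$. At most $k$ coalitions contain a point of $t$. So at most $k\nu^{1/4}$ players of $t$ fail to gain.

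Thus $\pi'$ weakly improves $\pi$. Since $k=\Theta(\nu^{1/4})$, $M\le n/k$, and $|\mathcal L|\nu\le n$, the number of players who do not gain is at most
$$M+O(|\mathcal L|/\sqrt k)\cdot\nu+|\mathcal L|\,k\nu^{1/4}=O(n/\sqrt k).$$
For large $\nu$, this is less than $n^{1-\delta}$ by (3). This contradiction proves the claim.

Now suppose that we have an oracle for $n^{1-\delta}$-Pareto optimal partitions of these games. We color a graph $H$ with $\nu_0$ vertices as follows. Let $G$ be the subgraph induced by the uncolored vertices. Obtain a partition $\pi$ of the game for $G$, give a new color to a largest set $I(t,C)$ with $C\in\pi$, and repeat. This set is never empty. So the procedure takes polynomial time and yields a proper coloring with at most $\nu_0$ colors.

If $\chi(H)\ge\nu_0^{1/8}$, this coloring is within a factor of $\nu_0^{7/8}$ of the optimum. Otherwise, as long as $\nu\ge\sqrt{\nu_0}$ vertices remain, we have $\chi(G)\le\nu_0^{1/8}\le\nu^{1/4}\le q$. For large $\nu_0$, the claim shows that each such round colors more than $\nu_0^{1/8}$ vertices. At most $\nu_0^{7/8}+\sqrt{\nu_0}$ colors are then used.

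In both cases, we approximate $\chi(H)$ within a factor of $\nu_0^{9/10}$ for all large $\nu_0$. This is NP-hard by Fact 2. ∎

Every Pareto optimal partition is $n^{1-\delta}$-Pareto optimal. Combining Theorems 1, 2, and 4 with the observation at the start of Section 3 therefore gives the classification.

**Corollary 9.** *Fix a nonempty set $W\subseteq\mathbb Q$ and consider ASHGs with values in $W$.*

1. *SEARCH is NP-hard if $W$ contains a positive value, a negative value, and zero. Otherwise it can be solved in polynomial time.*
2. *OPTIMALITY is coNP-complete if $W$ contains a positive and a negative value, even for symmetric preferences. Otherwise it can be solved in polynomial time.*

## 6 Conclusions

The complexity of Pareto optimality in ASHGs over a fixed set of rational values depends only on the signs of these values. Two opposite signs make verification hard. Adding zero makes computation hard as well, and the change is abrupt: without zero, an exactly Pareto optimal partition can be found efficiently, while with zero, even $n^{1-\delta}$-Pareto optimality is NP-hard.

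A gap remains between the guarantee of Proposition 3 and the bound of Theorem 4. Our proof gives $\delta=1/192$ whenever $a\ge b$, and we do not know whether every $\delta<1$ is possible. It would also be interesting to settle the complexity of SEARCH when the digraph of nonzero values has bounded degree, or when every player likes all those who dislike him.
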